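# Removing One Node at a Time: A Short Proof of the Order of Accuracy of UniPC

Claude

*Autonomous unpublished manuscript*

## Abstract

UniPC (Zhao et al., 2023) is a fast sampler for diffusion probabilistic models. Its main theorem states that the corrector UniC-$p$ raises any solver of order $p$ to order $p+1$, even when the coefficients satisfy their order conditions only approximately. Existing arguments rely on Taylor expansions with control of all the weights, or on Lagrange interpolation, which describes only the exact coefficients. In this paper, we prove the theorem by one short induction that removes a node at each step. The proof needs no Taylor expansion, interpolation theorem or matrix inverse. It also covers arbitrary multistep grids, the predictor UniP-$p$, and data prediction. Finally, we show that the smoothness assumption printed with the original theorem is slightly too weak, and that our proof needs no more smoothness than the original proof actually uses.

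## 1 Introduction

Sampling from a diffusion probabilistic model (DPM) amounts to solving an ODE whose right-hand side is an expensive neural network. High-order solvers [8, 13, 14] reduce the number of network evaluations. Among them, the corrector UniC-$p$ of Zhao et al. [13] comes with a general guarantee: applied after any solver of order $p$, it has order of accuracy $p+1$ [13, Theorem 3.1].

A proof of this theorem has to control three errors: that of replacing an integral by a sum, that of solving the order conditions only approximately, and that of evaluating the network at a predicted point. The known arguments treat them through separate expansions and estimates.

In this paper, we show that one induction handles all three. Multiplying the integrand by a linear factor that vanishes at one node turns a rule with $p+1$ nodes into a rule of the same kind with $p$ nodes. If the factor equals $1$ at the predicted point, the weight of that point does not change. Everything then reduces to a rule with a single node, for which the estimates are immediate. The complete proof of the theorem is Appendices B.1 and B.2.

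## 2 Background and Related Work

### 2.1 Diffusion ODEs

Let $\alpha_t,\sigma_t>0$ be the noise schedule and $\epsilon_\theta$ the noise prediction model. The variable $\lambda_t=\log(\alpha_t/\sigma_t)$ is strictly decreasing in $t$. During sampling it ranges over a compact interval $I$, on which $\alpha$ and $\sigma$ are bounded. In this variable the diffusion ODE reads [8]

$$
\frac{d}{d\lambda}\Big(\frac{x}{\alpha}\Big)=-e^{-\lambda}F(\lambda),\qquad F(\lambda_t):=\epsilon_\theta(x_t,t),
$$

where $x_t$ is the exact solution. For time steps $t_0>\dots>t_M$, put $h_i=\lambda_{t_i}-\lambda_{t_{i-1}}$ and $h=\max_i h_i$. At step $i$, write $G(u)=F(\lambda_{t_{i-1}}+u)$. Integrating over the step gives

$$
x_{t_i}=\frac{\alpha_{t_i}}{\alpha_{t_{i-1}}}x_{t_{i-1}}-\sigma_{t_i}\int_0^{h_i}e^{h_i-u}G(u)\,du. \tag{1}
$$

As in [13], a method has *order of accuracy* $l$ if one step from exact past values has error $O(h^{l+1})$.

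### 2.2 Error Analysis of Fast Samplers

Zhao et al. [13, Appendix E] expand both (1) and the numerical update by Taylor's formula and match coefficients. DPM-Solver-v3 [14] is also derived by Taylor expansion and has an analogous local error theorem. Jiao et al. [6] complement such upper bounds with lower bounds at low orders.

A second line of work uses interpolation. Exponential Adams methods [9, 5] replace $G$ in (1) by an interpolating polynomial. Xue et al. [12] observed that UniPC is a method of this type, and Park et al. [10] worked out the equivalence. The identification requires the order conditions to hold exactly. In that case the classical interpolation remainder gives the shortest earlier argument that we know.

The ingredients of our proof are classical. The error functional of a quadrature rule goes back to Peano, and Popoviciu [11] studied it through divided differences. Repeated division by linear factors is Newton's scheme, and the integral form we use is the first case of the Hermite–Genocchi formula [2]. Absorbing a linear factor into a weight function is Christoffel's device [4], and the same operation on moments is the elimination step of Björck and Pereyra [1]. It is also standard that a corrector damps the predictor's error by a factor of the step size [3, 7]. Our contribution is an induction hypothesis that carries the quadrature error, the approximate order conditions and the weight of the predicted point together.

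## 3 A Proof by Node Removal

In this section, we state the results for the corrector and the predictor, and compare the proof with existing ones.

### 3.1 The Corrector UniC-$p$

Let $p\ge1$ and let $r_1<\dots<r_p=1$ be non-zero. Put $r_0=0$ and $u_m=r_mh_i$, with $\lambda_{t_{i-1}}+u_m\in I$. Given a prediction $\tilde x_{t_i}$ and exact values at the other nodes, UniC-$p$ returns

$$
\bar x_{t_i}=\frac{\alpha_{t_i}}{\alpha_{t_{i-1}}}x_{t_{i-1}}-\sigma_{t_i}\Big[(e^{h_i}-1)G(0)+B(h_i)\sum_{m=1}^p\frac{a_m}{r_m}D_m\Big]. \tag{2}
$$

Here $B$ is a non-zero function, $D_m=G(u_m)-G(0)$ for $m<p$, and $D_p=\epsilon_\theta(\tilde x_{t_i},t_i)-G(0)$. The local truncation error is $|\bar x_{t_i}-x_{t_i}|$, exactly as in [13, Appendix E.3].

Define

$$
\varphi_0(z)=e^z,\qquad \varphi_{n+1}(z)=\frac{\varphi_n(z)-1/n!}{z},\qquad \phi_n(z)=z^nn!\,\varphi_{n+1}(z).
$$

Written row by row, the condition on the coefficients in [13, Theorem 3.1] is

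$$
\phi_n(h_i)-B(h_i)\sum_{m=1}^pa_m(r_mh_i)^{n-1}=O(h_i^{p+1}),\qquad n=1,\dots,p. \tag{3}
$$

We allow the $r_m$ to vary with the step and the grid, provided that for some constants $\gamma,K>0$,

$$
\gamma h_i\le h_i-u_m\le Kh,\qquad 0\le m<p. \tag{4}
$$

Every fixed sequence $\{r_m\}$, as in the original theorem, satisfies (4) with $\gamma=\min_{m<p}(1-r_m)$ and $K=\max_{m<p}(1-r_m)$. The multistep method, whose nodes are the previous grid points, satisfies it on every grid with $\gamma=1$ and $K=p$.

Constants in $O(\cdot)$ may depend on $p$, $I$, bounds for $\alpha,\sigma,F,\dots,F^{(p)}$, and the constants in the hypotheses. They never depend on the grid or on $i$.

The idea is to read the bracket in (2) as a quadrature rule for the integral in (1). Condition (3) then says that the rule is almost exact on $1,u,\dots,u^p$, and this property survives the removal of a node with $p$ lowered by one. This gives the following theorem (see Appendix B.2 for the proof).

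**Theorem 3.1 (Order of Accuracy of UniC-$p$).** *Assume that $F\in C^p(I)$, that $\epsilon_\theta$ is $L$-Lipschitz in $x$, and that the predictor has order $p$, that is, $|\tilde x_{t_i}-x_{t_i}|=O(h^{p+1})$. Let*

$$
\Omega=h+\sup_{|\lambda-\lambda'|\le h}|F^{(p)}(\lambda)-F^{(p)}(\lambda')|.
$$

*If (3) and (4) hold, then*

$$
|\bar x_{t_i}-x_{t_i}|=O(h^{p+1}\Omega).
$$

*In particular, if $F^{(p)}$ is Lipschitz, the error is $O(h^{p+2})$ and UniC-$p$ has order of accuracy $p+1$.*

The last assertion is [13, Theorem 3.1]. The Lipschitz continuity of $F^{(p)}$ is not listed there. Section 4 shows that the original proof uses it and that the theorem is false without it. The condition $B(h)=O(h)$ of [13] is not needed, since only the products $B(h_i)a_m$ enter (2) and (3).

### 3.2 The Predictor UniP-$p$

UniP-$p$ is the update (2) without the term $m=p$. Removing all of its nodes gives [13, Corollary 3.2] (see Appendix B.3).

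**Corollary 3.2 (Order of Accuracy of UniP-$p$).** *Assume $F\in C^p(I)$, condition (4), and condition (3) with $p$ replaced by $p-1$. Then UniP-$p$ has order of accuracy $p$.*

The data prediction model requires only a change of kernel and is treated in Appendix A.

### 3.3 Comparison with Existing Proofs

Write $w_m=B(h_i)a_m/r_m$ for the weight of the node $u_m$, $m\ge1$.

**Taylor expansion.** The proof in [13] expands the integral, expands each $D_m$, and matches the two sums. The remainders contribute $\sum_m|w_m||u_m|^{p+1}$, so a bound on all the weights is also required. That step is implicit in [13], and for fixed $r_m$ it follows by inverting a Vandermonde matrix.

On irregular grids this bound fails. Take $p=3$, exact coefficients, $h_i=h$, and nodes $-h-h^2,\,-h,\,0,\,h$. Exactness on $u(u^2-h^2)$ gives $w_1\sim(-h^4/4)/(-2h^4)=1/8$. The termwise estimate is then of order $h^4$, while Theorem 3.1 gives $h^5$.

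**Interpolation.** This route identifies the weights with integrals of Lagrange polynomials, invokes the interpolation remainder theorem, and bounds $w_p$ from its formula. It proves the theorem when the left side of (3) is zero.

The general case needs a further argument. For fixed $r_m$, condition (3) allows adding $h_i^2/\prod_{0\le j\le p,\,j\ne m}(r_m-r_j)$ to each $w_m$. A termwise comparison with the exact rule therefore gives only $O(h^3)$, which is insufficient for $p\ge2$.

**Node removal.** Our proof consists of one integration by parts and one induction, whose step is the fundamental theorem of calculus. It never solves for the weights. The only weight it estimates is $w_p$, and that estimate is part of the base case.

| | Taylor expansion | Interpolation | Node removal |
|---|---|---|---|
| Approximation theorem used | Taylor's theorem | Interpolation remainder | None |
| Separate work on the weights | Bound all of them | Identify all, bound $w_p$ | None |
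| Approximate condition (3) | Covered | Needs a further argument | Covered |
| Arbitrary multistep grids | Not covered | Covered | Covered |

## 4 Analysis of the Regularity Assumption

Assumption E.2 of [13] asks only that $F\in C^p$. The proof there uses in addition the uniform remainder bound

$$
|F(\lambda+v)-T_\lambda(\lambda+v)|\le Cv^{p+1},\qquad v\ge0,\quad \lambda,\lambda+v\in I, \tag{5}
$$

where $T_\lambda$ is the Taylor polynomial of $F$ of degree $p$ at $\lambda$ [13, Appendix E.1]. The next proposition shows that Theorem 3.1 assumes no more than this. It is proved in Appendix B.5 and is not used in the proof of the theorem.

**Proposition 4.1.** *Let $p\ge1$.*

*(a) If $F\in C^p(I)$ satisfies (5), then $F^{(p)}$ is Lipschitz.*

*(b) There is a model, independent of $x$, with $F\in C^p(I)$, for which multistep UniC-$p$ with exact coefficients has a local error of at least $ch^{p+3/2}$ on arbitrarily fine uniform grids, for a constant $c>0$.*

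Under the printed assumption alone, the error is therefore $o(h^{p+1})$ by Theorem 3.1, but need not be $O(h^{p+2})$.

**Limitations.** Like [13, Theorem 3.1], our results concern the local error. We do not revisit the global convergence results of [13, Appendix D].

## 5 Conclusions

We have proved the order of accuracy of UniC-$p$ by an induction that removes one quadrature node at a time. The same step treats exact and approximate coefficients, arbitrary multistep grids, the predictor, and both model parameterizations. It uses only the boundedness of the kernel, so it is available for other samplers built on a weighted integral of the model output.

## Appendix A: The Data Prediction Model

For $x_\theta=(x-\sigma\epsilon_\theta)/\alpha$, the diffusion ODE becomes $\frac{d}{d\lambda}(x/\sigma)=e^\lambda x_\theta$. Define $F$, $G$, $D_m$ and $\Omega$ with $x_\theta$ in place of $\epsilon_\theta$. The exact step and the corrector are

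$$
x_{t_i}=\frac{\sigma_{t_i}}{\sigma_{t_{i-1}}}x_{t_{i-1}}+\alpha_{t_i}\int_0^{h_i}e^{u-h_i}G(u)\,du,
$$

$$
\bar x_{t_i}=\frac{\sigma_{t_i}}{\sigma_{t_{i-1}}}x_{t_{i-1}}+\alpha_{t_i}\Big[(1-e^{-h_i})G(0)+B(h_i)\sum_{m=1}^p\frac{a_m}{r_m}D_m\Big].
$$

The predictor again omits the term $m=p$. Let $\psi_0(z)=e^{-z}$, $\psi_{n+1}(z)=(1/n!-\psi_n(z))/z$ and $\chi_n(z)=z^nn!\,\psi_{n+1}(z)$. The following corresponds to [13, Proposition A.1] and is proved in Appendix B.4.

**Proposition A.1.** *Theorem 3.1 and Corollary 3.2 hold for the data prediction model, with $\chi_n$ in place of $\phi_n$ in (3).*

## Appendix B: Proofs

Fix a step $i$ and let $J=I-\lambda_{t_{i-1}}$. This interval contains $[0,h_i]$, and all its points are $O(1)$. Functions may be scalar or vector valued.

### B.1 Removing a Node

Call $g\in C^q(J)$ *$q$-regular* if $g,\dots,g^{(q)}$ are $O(1)$ and $|g^{(q)}(u)-g^{(q)}(v)|\le\Omega$ whenever $|u-v|\le h$. By the definition of $\Omega$, the function $G$ is $p$-regular.

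**Lemma B.1.** *Let $0\le q\le p$ and*

$$
E[f]=\int_0^{h_i}k(u)f(u)\,du-\sum_{m=0}^qw_mf(u_m),
$$

*where $k=O(1)$ is continuous on $[0,h_i]$ and the $w_m$ are real. Suppose that the nodes lie in $J$, that $u_q=h_i$, and that $\gamma h_i\le h_i-u_m\le Kh$ for $m<q$. If*

$$
E[u^n]=O(h_i^{q+2}),\qquad 0\le n\le q,
$$

*then $w_q=O(h_i)$, and $E[g]=O(h^{q+1}\Omega)$ for every $q$-regular $g$.*

*Proof.* We use induction on $q$, recalling that $h_i\le h\le\Omega$. For $q=0$,

$$
w_0=\int_0^{h_i}k(u)\,du-E[1]=O(h_i),
$$

$$
E[g]=g(h_i)E[1]+\int_0^{h_i}k(u)\big(g(u)-g(h_i)\big)du=O(h\Omega).
$$

For $q\ge1$, put $d=h_i-u_0$ and define

$$
E^*[f]=E\Big[\frac{u-u_0}{d}\,f\Big],\qquad g^*(u)=\int_0^1g'\big(u_0+\tau(u-u_0)\big)\,d\tau .
$$

Since $g(u)=g(u_0)+(u-u_0)g^*(u)$,

$$
E[g]=g(u_0)E[1]+d\,E^*[g^*]. \tag{6}
$$

The factor $(u-u_0)/d$ vanishes at $u_0$, equals $1$ at $h_i$, and has modulus at most $1+1/\gamma$ on $[0,h_i]$. Thus $E^*$ has the same form as $E$, with the node $u_0$ removed and the same last weight $w_q$. As $d\ge\gamma h_i$,

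$$
E^*[u^n]=\frac{E[u^{n+1}]-u_0E[u^n]}{d}=O(h_i^{q+1}),\qquad 0\le n\le q-1. \tag{7}
$$

Also $g^*$ is $(q-1)$-regular, because $(g^*)^{(n)}(u)=\int_0^1\tau^ng^{(n+1)}(u_0+\tau(u-u_0))\,d\tau$ for $n\le q-1$. The induction hypothesis gives $w_q=O(h_i)$ and $E^*[g^*]=O(h^q\Omega)$. Since $d\le Kh$, (6) yields $E[g]=O(h^{q+1}\Omega)$. $\square$

### B.2 Proof of Theorem 3.1

Let $E$ be the functional of Lemma B.1 with $q=p$, $u_m=r_mh_i$, and

$$
k(u)=e^{h_i-u},\qquad w_m=\frac{B(h_i)a_m}{r_m}\quad(m\ge1),\qquad w_0=e^{h_i}-1-\sum_{m=1}^pw_m .
$$

Subtracting (1) from (2) gives

$$
\bar x_{t_i}-x_{t_i}=\sigma_{t_i}\big(E[G]-w_p\delta\big),\qquad \delta=\epsilon_\theta(\tilde x_{t_i},t_i)-\epsilon_\theta(x_{t_i},t_i), \tag{8}
$$

where $|\delta|\le L|\tilde x_{t_i}-x_{t_i}|=O(h^{p+1})$.

The sequences $\int_0^{h_i}e^{h_i-u}u^n\,du$ and $h_i\phi_n(h_i)$ both solve

$$
\mu_0=e^{h_i}-1,\qquad \mu_n=n\mu_{n-1}-h_i^n,
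$$

the first by integration by parts and the second by the recursion for $\varphi_n$. They are therefore equal. Hence $E[1]=0$, and for $1\le n\le p$ the number $E[u^n]$ is $h_i$ times the left side of (3), so it is $O(h_i^{p+2})$.

Lemma B.1 now gives $w_p=O(h_i)$ and $E[G]=O(h^{p+1}\Omega)$. By (8), the error is $O(h^{p+1}\Omega)$. If $F^{(p)}$ is Lipschitz, then $\Omega=O(h)$. $\square$

### B.3 Proof of Corollary 3.2

Consider a functional $E$ with kernel $O(1)$ and $q\le p$ nodes in $J$, each satisfying the inequalities in (4). We claim that if $E[u^n]=O(h_i^{q+1})$ for $0\le n<q$, then $E[g]=O(h^{q+1})$ for every $g\in C^q(J)$ with $g,\dots,g^{(q)}=O(1)$.

For $q=0$ there are no nodes, and $E[g]=\int_0^{h_i}kg=O(h)$. For $q\ge1$, the identity in (7) gives $E^*[u^n]=O(h_i^q)$ for $n<q-1$. Thus $E^*[g^*]=O(h^q)$ by induction, and (6) proves the claim.

The local error of UniP-$p$ is $\sigma_{t_i}E[G]$, with $E$ defined as in Appendix B.2 but without the term $m=p$. The moment computation there gives $E[u^n]=O(h_i^{p+1})$ for $n<p$, so the claim applies with $q=p$. $\square$

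### B.4 Proof of Proposition A.1

In Appendices B.2 and B.3, take $k(u)=e^{u-h_i}$ and $w_0=1-e^{-h_i}-\sum_{m\ge1}w_m$. Identity (8) holds with $-\alpha_{t_i}$ in place of $\sigma_{t_i}$ and $x_\theta$ in place of $\epsilon_\theta$. The sequences $\int_0^{h_i}e^{u-h_i}u^n\,du$ and $h_i\chi_n(h_i)$ agree, since both solve $\mu_0=1-e^{-h_i}$, $\mu_n=h_i^n-n\mu_{n-1}$. The remaining steps are unchanged. $\square$

### B.5 Proof of Proposition 4.1

**(a)** Let $v>0$ and $\lambda,\lambda+(p+1)v\in I$. By (5), the polynomial $T_{\lambda+v}-T_\lambda$ has norm at most $2C((p+1)v)^{p+1}$ at the points $\lambda+jv$, $j=1,\dots,p+1$. Its degree is at most $p$, so its $p$-th forward difference over these points is $v^p\big(F^{(p)}(\lambda+v)-F^{(p)}(\lambda)\big)$. Hence

$$
|F^{(p)}(\lambda+v)-F^{(p)}(\lambda)|\le C(2p+2)^{p+1}v .
$$

Summing over a fine uniform subdivision gives the Lipschitz bound between any two interior points of $I$. Continuity extends it to the endpoints.

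**(b)** Work in dimension one with $I=[-1,1]$, $\alpha_t^2+\sigma_t^2=1$, and $\epsilon_\theta(x,t)=\max(\lambda_t,0)^{p+1/2}$. Then $F\in C^p(I)$, and $\delta=0$ in (8) for every predictor. Take the uniform grid with $h=1/N$, $N\ge p$, and consider the step starting at $\lambda=0$. Its nodes are $-(p-1)h,\dots,-h,0,h$.

The polynomial

$$
\ell(u)=\prod_{j=0}^{p-1}\frac{u+jh}{h+jh}
$$

equals $1$ at $h$ and vanishes at the other nodes. With exact coefficients, $E$ vanishes on polynomials of degree at most $p$, so $w_p=\int_0^he^{h-u}\ell(u)\,du$. Each factor of $\ell$ is at least $u/h$ on $[0,h]$. Since $G$ also vanishes at every node except $h$,

$$
\begin{aligned}
-E[G]&=h^{p+1/2}\int_0^he^{h-u}\Big(\ell(u)-(u/h)^{p+1/2}\Big)du\\
&\ge h^{p+3/2}\int_0^1\big(s^p-s^{p+1/2}\big)ds=\frac{h^{p+3/2}}{(p+1)(2p+3)}.
\end{aligned}
$$

Finally, $\sigma_{t_i}\ge(1+e^2)^{-1/2}$, so (8) gives the lower bound. $\square$
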